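# A SHORT PROOF OF THE REGULARITY THEOREM FOR THE EXPANDED LAGRANGIAN SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Expanded Lagrangian System describes the penalty-barrier path of a nonlinear program as a perturbation of the normalized Fritz John equations. For twice continuously differentiable data, Poore's regularity theorem characterizes the solutions at penalty parameter zero where the Jacobian is nonsingular. The conditions are strict complementarity, linear independence of the active constraint gradients, and nonsingularity of the Hessian of the Lagrangian on the tangent space. We obtain necessity and sufficiency together from one computation of the linear relations among the rows of the Jacobian. No assumption is made on the signs of the multipliers or of the inequality constraints, and the multiplier of the objective may vanish. The implicit function theorem then gives the local path. The same computation gives the corank at every solution with penalty parameter zero.

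## 1. Introduction

Smooth penalty functions for the problem

$$\min\{f(x)\mid h(x)=0,\ g(x)\ge 0\},\qquad f:\mathbb R^n\to\mathbb R,\quad h:\mathbb R^n\to\mathbb R^q,\quad g:\mathbb R^n\to\mathbb R^p,$$

typically have ill-conditioned Hessians when the penalty parameter $r$ is small. Poore [6] proposed following the penalty path instead as a solution curve of the Expanded Lagrangian System (ELS), in which the multipliers are unknowns normalized to unit length. The method rests on Theorem 2.2 of [6], which says exactly when the ELS is regular at $r=0$. The purpose of this work is to give a short and direct proof of that theorem in its full generality.

For the proof, [6] refers to Poore and Tiahrt [7]. The three conditions in the theorem also underlie the later classifications of singularities in [3, 9]. Two simpler results are closely related. Fiacco and McCormick [2] showed that the unnormalized Karush-Kuhn-Tucker Jacobian is nonsingular under strict complementarity, linear independence and second-order sufficiency. A saddle-point matrix is known to be nonsingular exactly when its constraint block has full row rank and its reduced Hessian is nonsingular; a recent account is Talamucci [8, Propositions 1 and 4].

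One can deduce Poore's theorem from the saddle-point criterion in several stages. First one disposes of the case in which the objective has multiplier zero, and of the case in which strict complementarity fails. Then one changes variables to remove the normalization and divides the active rows by their multipliers. The criterion itself must still be proved in both directions.

These preliminary reductions become unnecessary if one works with the *transpose* of the Jacobian. The normalization then drops out by a single summation, valid at every solution. Strict complementarity and linear independence merge into one condition, the injectivity of a single matrix. What remains is the familiar kernel argument for a saddle-point matrix, as in [8], which we carry out in full. The summation is Euler's identity for functions homogeneous in the multipliers, and it is akin to the bordering arguments used in continuation [4]. The theorem and these ingredients are thus known, and our contribution is the way they are combined. We have not had access to the proof in [7], so our claim of simplicity rests on comparison with the route just described.

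Section 2 contains the entire proof and a formula for the corank. Short consequences for the quadratic loss function and for other penalty and barrier functions are drawn in Sections 3 and 4, and Section 5 concludes.

## 2. The Quadratic Penalty-Logarithmic Barrier System

In this section we recall the ELS and prove the regularity theorem. Let $z=(x,\lambda,\mu)$ with $\lambda\in\mathbb R^q$ and $\mu\in\mathbb R^{p+1}$, and put

$$\mathcal L=\mu_{p+1}f-\sum_{j=1}^q\lambda_jh_j-\sum_{i=1}^p\mu_ig_i .$$

The normalized ELS associated in [6] with $f+\frac1{2r}h^Th-r\sum_i\ln g_i$ is

$$F(z,r):=\begin{pmatrix}\nabla_x\mathcal L\\ h+r\lambda\\ (\mu_ig_i-r\mu_{p+1}^2)_{i=1}^p\\ \|\lambda\|_2^2+\|\mu\|_2^2-1\end{pmatrix}=0. \tag{2.1}$$

For a scalar function, $D$ denotes the transpose of the gradient.

**THEOREM 2.1** ([6, Theorem 2.2]). *Let $F(z^0,0)=0$, and let $f$, $h$ and $g$ be $C^2$ near $x^0$. Set $H=\nabla_x^2\mathcal L(z^0)$ and*

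$$\bar{\mathcal A}=\{i: 1\le i\le p,\ g_i(x^0)=0\},\qquad \mathcal A=\{i\in\bar{\mathcal A}:\mu_i^0\ne0\},$$

$$\bar T=\{y\in\mathbb R^n: Dh_j(x^0)y=0\ (1\le j\le q),\ \ Dg_i(x^0)y=0\ (i\in\bar{\mathcal A})\}.$$

*Then $J:=D_zF(z^0,0)$ is nonsingular if and only if*

*(a) $\bar{\mathcal A}=\mathcal A$;*

*(b) the $q+|\bar{\mathcal A}|$ vectors $\nabla h_j(x^0)$ $(1\le j\le q)$ and $\nabla g_i(x^0)$ $(i\in\bar{\mathcal A})$ are linearly independent; and*

*(c) $H$ is nonsingular on $\bar T$, that is, no nonzero $y\in\bar T$ has $Hy\in\bar T^\perp$.*

*In that case there are neighborhoods $\mathcal B_1$ of $0$ and $\mathcal B_2$ of $(z^0,0)$, and a function $\phi\in C^1(\mathcal B_1)$ with $\phi(0)=z^0$, such that the zeros of $F$ in $\mathcal B_2$ are exactly the points $(\phi(r),r)$, $r\in\mathcal B_1$. For data of class $C^k$ $(k\ge2)$, $C^\infty$ or real analytic, $\phi$ is respectively $C^{k-1}$, $C^\infty$ or real analytic on $\mathcal B_1$.*

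**Proof:** We evaluate everything at $(z^0,0)$ and omit the superscript. Give the four blocks of rows of $J$ the weights $y\in\mathbb R^n$, $a\in\mathbb R^q$, $b\in\mathbb R^p$ and $t/2\in\mathbb R$. Reading off the columns for $x$, $\lambda_j$, $\mu_i$ and $\mu_{p+1}$ in turn, we see that the weighted sum of the rows vanishes exactly when

$$
\begin{aligned}
Hy+\textstyle\sum_j a_j\nabla h_j+\sum_i b_i\mu_i\nabla g_i&=0,\\
-Dh_j\,y+t\lambda_j&=0\qquad(1\le j\le q),\\
-Dg_i\,y+b_ig_i+t\mu_i&=0\qquad(1\le i\le p),\\
Df\,y+t\mu_{p+1}&=0 .
\end{aligned}\tag{2.2}
$$

Multiply the equations in the last three lines by $\lambda_j$, $\mu_i$ and $\mu_{p+1}$, respectively, and add:

$$y^T\nabla_x\mathcal L+\textstyle\sum_i b_i\mu_ig_i+t\,(\|\lambda\|_2^2+\|\mu\|_2^2)=0 .$$

Since $F=0$, this says $t=0$.

For $i\notin\bar{\mathcal A}$ we have $g_i\neq0$ and $\mu_i=0$. Thus $b_i$ occurs in just one equation, which merely defines $b_i=Dg_i\,y/g_i$. Collect the $a_j$ and the remaining $b_i$ in a vector $c$, and let $M$ be the matrix with columns $\nabla h_j$ $(1\le j\le q)$ and $\mu_i\nabla g_i$ $(i\in\bar{\mathcal A})$. What is left of (2.2) is

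$$y\in\bar T,\qquad Df\,y=0,\qquad Hy+Mc=0. \tag{2.3}$$

Hence the square matrix $J$ is nonsingular if and only if (2.3) has no nonzero solution $(y,c)$.

There is no nonzero solution with $y=0$ exactly when the columns of $M$ are independent, that is, when (a) and (b) hold. Suppose they do, so that $\operatorname{range}M=\bar T^\perp$. In the equation

$$\mu_{p+1}\nabla f=\textstyle\sum_j\lambda_j\nabla h_j+\sum_{i\in\bar{\mathcal A}}\mu_i\nabla g_i$$

the multipliers are not all zero, so (b) gives $\mu_{p+1}\ne0$. Thus $\nabla f\in\bar T^\perp$, and the middle condition of (2.3) follows from the first. A solution with $y\neq0$ therefore exists exactly when some nonzero $y\in\bar T$ has $Hy\in\bar T^\perp$, that is, when (c) fails. This proves the equivalence.

For the path we use the implicit function theorem [1, Chapter X, Section 2] in the following form. If a $C^1$ map $F$ vanishes at $(z^0,0)$ and $D_zF$ is invertible there, then its zero set in a small product neighborhood $\mathcal B_2=U\times\mathcal B_1$ is the graph of a $C^1$ function $\phi:\mathcal B_1\to U$. This function is $C^m$, $C^\infty$ or real analytic whenever $F$ is. The map (2.1) is $C^{k-1}$ for $C^k$ data, and it is $C^\infty$ or real analytic when the data are, so the remaining assertions follow.

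Q.E.D.

The reduction to (2.3) used none of the conditions (a), (b), (c). It therefore describes the singular solutions as well.

**COROLLARY 2.2.** *Let $F(z^0,0)=0$ with data of class $C^2$ near $x^0$. Let $W$ be the span of the vectors $\nabla h_j(x^0)$ $(1\le j\le q)$ and $\nabla g_i(x^0)$ $(i\in\mathcal A)$. Then*

$$\dim\ker J=\bigl(q+|\bar{\mathcal A}|-\dim W\bigr)+\dim\{y\in\bar T: Df(x^0)y=0,\ Hy\in W\}.$$

**Proof:** The solution space of (2.3) has dimension $\dim\ker J^T=\dim\ker J$, and $W=\operatorname{range}M$. On this solution space the projection $(y,c)\mapsto y$ has kernel $\{0\}\times\ker M$, whose dimension is the first term. Its image is the subspace in the second term.

Q.E.D.

## 3. The Quadratic Loss System

In this section we turn to the exterior method of [6, Section 3]. With $V(x)=\{i:g_i(x)\le0\}$, its system $G(z,r)=0$ is obtained by replacing the third block of (2.1) with

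$$g_i+r\mu_i=0\quad(i\in V(x)),\qquad \mu_i=0\quad(i\notin V(x),\ 1\le i\le p). \tag{3.1}$$

The map $G$ need not be continuous where $V$ changes. We therefore differentiate the map $G^0$ of [6], in which $V(x)$ is held equal to $V(x^0)$.

**THEOREM 3.1.** *Let $f$, $h$ and $g$ be $C^2$ near $x^0$. Then $G(z^0,0)=0$ if and only if $F(z^0,0)=0$ and $g(x^0)\ge0$. At such a point $D_zG^0(z^0,0)$ is nonsingular if and only if (b) and (c) hold. In that case the assertions of Theorem 2.1 about the path hold with $G^0$ in place of $F$.*

**Proof:** At $r=0$, (3.1) is equivalent to $g_i\ge0$ and $\mu_ig_i=0$ for $1\le i\le p$. This gives the first statement and shows that $V(x^0)=\bar{\mathcal A}$.

The rows of $D_zG^0$ belonging to the equations $\mu_i=0$ are coordinate vectors. Deleting them together with the columns for those $\mu_i$ does not affect nonsingularity. What remains is the matrix $J$ for the problem with equality constraints $h=0$, $g_i=0$ $(i\in\bar{\mathcal A})$ and no inequalities. For that problem (a) is vacuous, while (b) and (c) are unchanged. Theorem 2.1 gives the criterion, and the implicit function theorem applied to $G^0$ gives the path.

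Q.E.D.

This statement differs in two respects from [6, Theorem 3.2], which asserts that the two systems have the same solutions at $r=0$ and are nonsingular together. To see that both changes are needed, take $f(x)=x^2/2$, one inequality constraint, no equality constraints, and $(x,\mu_1,\mu_2)=(0,0,1)$. For $g(x)=x-1$ this point solves $F=0$ at $r=0$ but not $G=0$. For $g(x)=x$ it solves both, but $J$ has a zero row while $\det D_zG^0=2$.

## 4. Other Penalty and Barrier Functions

The special role of order-one methods found in [6, Section 4] can also be read from $J$. For an equality penalty $\theta$ and a barrier $\psi$, the constraint equations at $r=0$ take the form $\sigma(h_j)=0$ and $\mu_i\rho(g_i)=0$, where $\sigma=\theta'$ and $\rho=-1/\psi'$. We consider the case in which $\sigma$ and $\rho$ extend to $C^1$ functions across zero.

**THEOREM 4.1.** *Let $F(z^0,0)=0$ and $g(x^0)\ge0$, with data of class $C^2$ near $x^0$. Let $\sigma$ be $C^1$ near $0$ and $\rho$ be $C^1$ near $[0,\infty)$, with $\sigma(0)=\rho(0)=0$ and $\rho>0$ on $(0,\infty)$. Form $\tilde F(z)$ from $F(z,0)$ by replacing the second and third blocks with $\sigma(h_j)$ and $\mu_i\rho(g_i)$. Then, with the convention $0^0=1$,*

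$$\det D\tilde F(z^0)=\sigma'(0)^q\,\rho'(0)^{|\bar{\mathcal A}|}\,\Bigl(\prod_{i\notin\bar{\mathcal A}}\frac{\rho(g_i(x^0))}{g_i(x^0)}\Bigr)\det J .$$

**Proof:** In passing from $J$ to $D\tilde F(z^0)$, the row for $h_j$ is multiplied by $\sigma'(0)$. The row for $\mu_ig_i$ is multiplied by $\rho'(0)$ if $i\in\bar{\mathcal A}$. Otherwise $\mu_i^0=0$, and that row is multiplied by $\rho(g_i(x^0))/g_i(x^0)$. The other rows are unchanged.

Q.E.D.

For a barrier of order $\alpha$ in the sense of Lootsma [5], $\psi'$ has a pole of order $\alpha$ at zero, so $\rho'(0)\ne0$ exactly when $\alpha=1$. Suppose that some inequality is active and that any equalities carry the quadratic penalty. The normalized system is then regular at $r=0$ if and only if $\alpha=1$ and (a), (b), (c) hold. The vanishing row for $\alpha>1$ is Poore's observation [6, Theorem 4.1].

## 5. Discussion and Conclusions

The economy of the proof comes from the position of the factor $\mu_i$. In the kernel of $J$, an active constraint contributes the equation $\mu_iDg_i\,y=0$, which gives tangency only after strict complementarity has been established. In the kernel of $J^T$, tangency is automatic, and $\mu_i$ multiplies a column of $M$, where it is tested together with linear independence. The normalization row takes part in no linear relation, because it is the only row that does not annihilate the scaling direction $(0,\lambda^0,\mu^0)$.

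The system (2.3) thus describes the left null space at every solution with $r=0$, whichever of the three conditions fail. That space is the one needed to form bifurcation equations, so the description may also be convenient in studying the singularities considered in [3, 7, 9].
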